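# How Maximal Are Bregman Divergences in Mediated Uncoupled Learning and Validation? A Sharp Comparison with Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mediated uncoupled learning (MU-learning) predicts $Y$ from $X$ using separate samples of $(X,U)$ and $(U,Y)$. Bregman divergences have been called maximally general for this task because no other losses elicit the conditional mean. However, the first-step model only has to pass information to the second step, and it need not estimate a mean. We ask how much can be gained by training its $k$ outputs with another convex loss. We prove that every coercive convex loss can be replaced by a Bregman divergence on a $k$-dimensional code of the labels, with one code serving all prediction tasks. For test losses in $[0,1]$, the replacement widens the best validation interval by a factor of at most $k+1$, and it turns a worst-case excess risk $\varepsilon$ into at most $4(k^2\varepsilon)^{1/3}$. The factor $k+1$ and both exponents are optimal, even if the code may have a much larger dimension. Thus Bregman divergences are maximal for exact consistency but not for approximate learning. In multiclass classification, the best convex loss has excess risk $\Theta(1/k)$, whereas every Bregman divergence has excess risk $\Omega(1/\sqrt k)$.

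## 1 INTRODUCTION

Inputs and labels are often recorded in different datasets. MU-learning (Yamane et al., 2021) addresses the case in which the datasets share a mediating variable $U$. Its basic method trains a *teacher* $h_{\mathrm u}$ on $(U,Y)$-data and then learns from the pairs $(X,h_{\mathrm u}(U))$.

Yamane et al. (2023) extended this method from the squared loss to all Bregman divergences, and gave an interval for the test loss that is computable from the two datasets. Their claim of maximal generality rests on a theorem about ordinary supervised learning: a regular loss that is always minimized by the mean is a Bregman divergence (Banerjee et al., 2005).

That theorem does not say whether another loss could do MU-learning better. For instance, suppose that there are many labels and the teacher has only $k$ outputs. With a Bregman divergence, it reports the conditional means of $k$ functions of the label. It could instead report $k$ quantiles, or the minimizer of any other convex loss. Nonlinear reports can save many dimensions in supervised learning. In MU-learning, however, the reports must remain informative after they are pooled over $U$ given $X$.

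In this paper, we determine how much of their advantage survives the pooling.

**Our contributions:** (i) We convert any coercive convex loss into a Bregman divergence of the same dimension, and bound the cost for learning and for validation, independently of the number of labels. (ii) We prove that the validation constant and both exponents in the learning bound are optimal. (iii) We obtain the exact number of outputs needed for consistent MU-learning with convex losses. (iv) We show that the pinball loss is rate-optimal for multiclass classification and that no Bregman divergence is.

## 2 PROBLEM SETUP

Let $\mathcal Y$ be a set of $K<\infty$ labels, $\Delta$ its probability simplex, and $e_y$ the point mass at $y$. For a function $g$ on $\mathcal Y$ and $p\in\mathbb R^{\mathcal Y}$, write $g(p)=\sum_y p_y\,g(y)$. The variables $X$ and $U$ have finite ranges of unrestricted size. We assume
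$$P_{Y\mid X,U}=P_{Y\mid U}=:p_U. \tag{1}$$
This is the conditional mean independence of Yamane et al. (2023) for one-hot labels. It gives $P_{Y\mid X}=\mathbf E[p_U\mid X]$.

A *task* is a test loss $L:\mathcal Y\times\mathcal A\to[0,1]$, continuous on a compact action set $\mathcal A$. Randomized actions are allowed. Put
$$H(p)=\min_a L(p,a),\qquad \operatorname{Reg}(p,a)=L(p,a)-H(p).$$
The function $H$ is concave and $1$-Lipschitz in total variation. The excess risk of a predictor $f$ is $\mathbf E[\operatorname{Reg}(P_{Y\mid X},f(X))]$.

**Definition 2.1 (Teachers).** A *convex teacher* of dimension $k\ge1$ is a loss $\ell:\mathcal Y\times\mathbb R^k\to\mathbb R$ such that each $\ell(y,\cdot)$ is convex and coercive. Its level sets are
$$C_z=\{p\in\Delta: z\text{ minimizes }\ell(p,\cdot)\}.$$
A *Bregman teacher* uses $\ell_\phi(\psi(y),z)$, where $\ell_\phi$ is a Bregman divergence and $\psi:\mathcal Y\to\mathbb R^k$ is a *code*. For every $\phi$, its level sets are the slices
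$$S_w=\{p\in\Delta:\psi(p)=w\}.$$
We therefore identify it with $\psi$. Taking the squared loss shows that it is a special case of a convex teacher.

An *instance* consists of a distribution satisfying Eq. (1) and a report $Z=h_{\mathrm u}(U)$ with $p_U\in C_Z$. Its *summary* is the pair of distributions $(P_{X,Z},P_{Z,Y})$. This is what unlimited MU-data reveal once $U$ has been replaced by the report.

**Definition 2.2 (Learning error, validation width).** A *learner* maps the summary to a predictor. Let $R_L(\ell)$ be the infimum over learners of the worst-case excess risk over instances.

A *validator* maps the summary and a predictor $f$ to an interval that contains $\mathbf E[L(Y,f(X))]$ on every instance. Let $W_L(\ell)$ be the smallest achievable worst-case length. Equivalently, it is the supremum of the difference in one predictor's test loss between two instances with the same summary.

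We write $R_L(\psi)$ and $W_L(\psi)$ for Bregman teachers.

## 3 EXISTING METHODS AND RESULTS

### 3.1 MU-Learning with Bregman Divergences

The closest work is Yamane et al. (2023). Applied to $\psi(Y)$ with well-specified models, their 2Step-BregMU estimates first $Z=\psi(p_U)$ and then $\mathbf E[Z\mid X]=\psi(P_{Y\mid X})$. Their validation interval is also a function of the summary. They do not compare these procedures with teachers outside the Bregman family.

A classical relative of our question is the Kolmogorov–Nagumo–de Finetti theorem. It characterizes the strictly monotone scalar statistics that can be pooled exactly as transformed means (Hardy et al., 1934, Chapter VI). We allow vector reports, arbitrary pooling rules, and approximation error.

### 3.2 Convex Surrogates in Supervised Learning

Ramaswamy and Agarwal (2016) and Finocchiaro et al. (2021) study the smallest dimension of a consistent convex surrogate. Their lower bounds use subgradients to place an affine slice inside a level set. We use the same device. The additional step is to find one level set that contains a scaled copy of *every* slice of a code. The existence argument is in the spirit of centerpoint theorems for tangent depth (Mizera, 2002).

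### 3.3 Linear and Nonlinear Summaries

Reductions from nonlinear to linear summaries are known for data streams (Li et al., 2014), as is the pooling of quantile summaries (Agarwal et al., 2013). In approximation theory, Krieg et al. (2024, 2026) bound the gain from choosing $n$ linear measurements adaptively on a convex set, most recently by a factor of order $n$. See also Ullrich (2026) for inequalities between widths.

Our validation bound is analogous to these results, but it concerns minimizers of convex losses and has an exact constant. Excess risk is not an error in a norm, and it obeys a different, nonlinear inequality.

## 4 PROPOSED METHOD

### 4.1 The Central Code of a Convex Loss

We encode each label by a subgradient of its loss at a suitably chosen report.

**Lemma 4.1 (Central code).** *For every convex teacher $\ell$ of dimension $k$, there are $z^*\in\mathbb R^k$ and $\psi(y)\in\partial\ell(y,z^*)$, $y\in\mathcal Y$, such that*
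$$-\psi(\Delta)\subseteq k\,\psi(\Delta).$$
*Consequently, for every $w\in\psi(\Delta)$, there is $\mu_w\in\Delta$ with*
$$\frac{S_w+k\mu_w}{k+1}\subseteq C_{z^*}. \tag{2}$$

We call $\psi$ a *central code* of $\ell$. It does not depend on the task or on the data distribution.

### 4.2 Two-Step MU-Learning with the Central Code

**Algorithm 1**

1. Take a central code $\psi$ of $\ell$.
2. Run 2Step-BregMU on the labels $\psi(Y)$ to obtain $h_{\mathrm x}$, with values in $\psi(\Delta)$.
3. Return $x\mapsto\operatorname{dec}(h_{\mathrm x}(x))$, where $\operatorname{dec}(w)\in\arg\min_a\max_{p\in S_w}\operatorname{Reg}(p,a)$.

For $S\subseteq\Delta$, define the *Jensen gap*
$$J(S)=\sup\{H(\mathbf E P)-\mathbf E H(P)\},$$
where $P$ ranges over finitely supported random elements of $S$.

**Lemma 4.2.** *For every code $\psi$, we have $R_L(\psi)=\sup_{w\in\psi(\Delta)}J(S_w)$. Steps 2 and 3 attain this value at the population level.*

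Both lemmas are proved in Appendix A.

## 5 THEORETICAL ANALYSIS

### 5.1 Analysis for the Central Code

**Theorem 5.1 (Quantitative maximality).** *Let $\ell$ be a convex teacher of dimension $k$, and let $\psi$ be a central code of $\ell$. Then, for every task $L$,*
$$W_L(\psi)\le(k+1)\,W_L(\ell), \tag{3}$$
$$R_L(\psi)\le4\big(k^2R_L(\ell)\big)^{1/3}. \tag{4}$$

The proof is in Appendix B. To outline it, Eq. (2) turns any ambiguity of the Bregman teacher into an ambiguity of $\ell$, scaled by $1/(k+1)$. Test losses are linear, so this gives Eq. (3). Jensen gaps also depend on where the scaled copy lies in the simplex. We therefore cross a slice in $n$ small steps, each hidden from $\ell$. The steps cost $n^2R_L(\ell)$, and hiding them displaces the slice by $O(k/n)$. Balancing these terms gives Eq. (4).

### 5.2 Optimality of the Bounds

For $\mathcal Y=\{1,\dots,K\}$, define the *pinball teacher*
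$$\ell^{\rm pin}(y,z)=\sum_{j=1}^k\big[\tau_j(y-z_j)_++(1-\tau_j)(z_j-y)_+\big],\qquad \tau_j=\frac j{k+1}.$$

**Theorem 5.2 (Dependence on the dimension).** *Let $k,d\ge1$, $\eta\in(0,1)$, and $K>(1+2/\eta)^d$. There are tasks $L^{\rm thr}$ and $L^{\rm cub}$ with*
$$W_{L^{\rm thr}}(\ell^{\rm pin})\le\frac1{k+1},\qquad R_{L^{\rm cub}}(\ell^{\rm pin})\le\frac4{(k+1)^2},$$
*while every code $\psi$ of dimension $d$ satisfies*
$$W_{L^{\rm thr}}(\psi)\ge1-2\eta,\qquad R_{L^{\rm cub}}(\psi)\ge\tfrac14-2\eta.$$

The cube root in Eq. (4) is already necessary with six outputs.

**Theorem 5.3 (The cube root).** *For every $d\ge1$, there are a set of $O(d^3)$ labels and constants $c,C>0$ with the following property. For all sufficiently large $M$, there are a task $L_M$ and a smooth, strongly convex teacher $\ell_M$ of dimension $6$ such that*
$$R_{L_M}(\ell_M)\le\frac C{M^3},\qquad R_{L_M}(\psi)\ge\frac cM\quad\text{for every code $\psi$ of dimension $d$.}$$

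The proofs are in Appendices C and D. In Theorem 5.3, the labels are points in the plane, and each line of a configuration carries its own classification problem. Five outputs detect the line on which the label distribution is concentrated. The sixth answers that line's problem. No fixed $d$-dimensional code can serve all the lines.

It follows that the constant $k+1$ in Eq. (3) is exact for every $k$. Moreover, a universal bound $\inf_\psi R_L(\psi)\le Ck^bR_L(\ell)^a$ with $a>0$ requires $a\le1/3$ and $b\ge2a$. Eq. (4) has equality in both. These conclusions hold even if the dimension of the code is an arbitrary function of $k$.

### 5.3 Discussions on the Assumptions

**Convexity.** Any nonnegative convex loss becomes coercive after adding an arbitrarily small ridge term. Theorem 5.1 also holds for teachers that may return any root of $V(p,z)=0$, provided that each $V(y,\cdot):\mathbb R^k\to\mathbb R^k$ is continuous and $\langle V(y,z),z\rangle>0$ on a common sphere about the origin. The proof is the same, starting from Step 1 in Appendix A. This covers smooth nonconvex losses with outward gradients that are trained to a stationary point.

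Some restriction is necessary. If a curve $c(z)$ passes near every point of $\Delta$, a global minimizer of the one-dimensional loss $\|e_y-c(z)\|^2$ nearly determines $p_U$.

**Ties.** The worst case includes the choice among minimizers. Otherwise, a tie-breaking rule could encode $p_U$.

**Estimation error.** Our quantities measure the error that remains with unlimited data. By the bound of Hoffman (1952), $\operatorname{dist}(p,S_w)\le C_\psi\|\psi(p)-w\|$ for all $p\in\Delta$ and $w\in\psi(\Delta)$. Estimation in Step 2 therefore adds at most a $\psi$-dependent multiple of $\mathbf E\|h_{\mathrm x}(X)-\psi(P_{Y\mid X})\|$ to the excess risk of Algorithm 1. We make no claim about the cost of computing the code or the decoder.

## 6 APPLICATIONS

The proofs for this section are in Appendix E.

### 6.1 The Dimension Needed for Consistency

**Corollary 6.1.** *Suppose that $\mathcal A$ is finite and that each action is optimal for some distribution with full support. A convex teacher of dimension $k$ with $R_L(\ell)=0$ exists if and only if*
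$$k\ge\dim\operatorname{span}\{\mathbf 1,\ L(\cdot,a)-L(\cdot,b):a,b\in\mathcal A\}-1.$$
*In that case, a Bregman teacher suffices.*

For the absolute error on $K$ ordered labels, one output suffices in supervised learning. In MU-learning, every consistent convex teacher needs $K-1$ outputs, because the loss differences and $\mathbf 1$ span all threshold functions.

### 6.2 Multiclass Classification

**Proposition 6.2.** *For the zero-one loss with $K\ge2k+2$, and teachers of dimension $k$,*
$$\frac1{2k+4}\le\inf_\ell R_L(\ell)\le R_L(\ell^{\rm pin})\le\frac2{k+1},\qquad \inf_\psi R_L(\psi)\ge\frac1{12\sqrt{k+1}}.$$

Thus, numbering the classes arbitrarily and reporting quantiles is rate-optimal. It beats every label code trained with any Bregman divergence by a factor of order at least $\sqrt k$.

## 7 CONCLUSION

Among convex teachers, Bregman divergences achieve every consistent MU-learning task in the smallest possible dimension. When error is allowed, other losses can do better, and Theorems 5.1–5.3 quantify the gain. The two exponents in Eq. (4) are attained by different examples. Whether the bound is tight at every joint scaling of $k$ and $R_L(\ell)$ remains open.

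## A Properties of Teachers

We use two classical facts. First, a convex body $D\subset\mathbb R^k$ with centroid $0$ satisfies $-D\subseteq kD$ (Minkowski–Radon; see Bonnesen and Fenchel, 1934). Second, by Brouwer's theorem, a continuous vector field $c$ on a closed ball about the origin has a zero if $\langle c(z),z\rangle>0$ on the boundary.

*Proof of Lemma 4.1.*

**Step 1: continuous fields.** Suppose that each $V(y,\cdot)$ is continuous and that $\langle V(y,z),z\rangle>0$ whenever $\|z\|=\rho$. With $\mathbb B$ the closed unit ball, let
$$D_\eta(z)=\operatorname{conv}\{V(y,z):y\in\mathcal Y\}+\eta\mathbb B.$$
For $\eta>0$, this body has nonempty interior and is Hausdorff continuous in $z$. Its centroid $c_\eta(z)$ is therefore continuous. For small $\eta$, compactness gives $\langle c_\eta(z),z\rangle>0$ on $\|z\|=\rho$.

Hence $c_\eta(z_\eta)=0$ for some $\|z_\eta\|\le\rho$, and $-D_\eta(z_\eta)\subseteq kD_\eta(z_\eta)$. Taking a convergent subsequence as $\eta\downarrow0$ gives a point $z$ in the ball with $-D_0(z)\subseteq kD_0(z)$.

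**Step 2: convex losses.** Choose $\rho$ so that $\ell(y,z)\ge\ell(y,0)+1$ for all $y$ and $\|z\|=\rho$. Mollification gives smooth convex functions $\ell_j(y,\cdot)$ that converge locally uniformly to $\ell(y,\cdot)$ and have uniformly bounded gradients on the ball. For large $j$ and $\|z\|=\rho$,
$$\langle\nabla\ell_j(y,z),z\rangle\ge\ell_j(y,z)-\ell_j(y,0)>0.$$
Step 1 gives $z_j$ such that $\psi_j(y)=\nabla\ell_j(y,z_j)$ satisfies $-\psi_j(\Delta)\subseteq k\psi_j(\Delta)$. Along a subsequence, $(z_j,\psi_j)\to(z^*,\psi)$. The inclusion and the subgradient inequalities pass to the limit.

**Step 3: slices.** For $w\in\psi(\Delta)$, choose $\mu_w\in\Delta$ with $\psi(\mu_w)=-w/k$. If $p\in S_w$ and $q=(p+k\mu_w)/(k+1)$, then $0=\psi(q)\in\partial\ell(q,z^*)$. Thus $q\in C_{z^*}$. □

**Lemma A.1.** *For every teacher $\ell$, nonempty level set $C_z$, $r\in\Delta$, and $t\in[0,1]$,*
$$J\big(tC_z+(1-t)r\big)\le R_L(\ell).$$

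*Proof.* By continuity of $H$, it suffices to consider the uniform distribution on a list $q_i=tp_i+(1-t)r$, $i=1,\dots,N$, where $p_i\in C_z$ and repetitions are allowed. Let $\bar q$ be its mean, and choose $z'$ with $r\in C_{z'}$.

Let $X$ be uniform on $\{1,\dots,N\}$, let $B$ be an independent Bernoulli($t$) variable, and put $U=(X,B)$. For a permutation $\pi$, define an instance by
$$(p_U,Z)=\begin{cases}(p_{\pi(X)},z),&B=1,\\ (r,z'),&B=0.\end{cases}$$
The summary does not depend on $\pi$, so a learner returns the same $f$ for every $\pi$. Averaged over $\pi$, its excess risk is
$$\mathbf E[L(\bar q,f(X))]-\frac1N\sum_iH(q_i)\ge H(\bar q)-\frac1N\sum_iH(q_i).\qquad\square$$

*Proof of Lemma 4.2.* The lower bound is Lemma A.1 with $t=1$. For the upper bound, let $v_1,\dots,v_N$ be the vertices of $S_w$. The function $\operatorname{Reg}(\cdot,a)$ is convex, and the loss vectors of randomized actions form a compact convex set. The minimax theorem gives
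$$\min_a\max_{p\in S_w}\operatorname{Reg}(p,a)=\max_\lambda\Big[H\Big(\sum_i\lambda_iv_i\Big)-\sum_i\lambda_iH(v_i)\Big]\le J(S_w),$$
where $\lambda$ ranges over probability vectors. Step 2 returns $w=\mathbf E[Z\mid X]=\psi(P_{Y\mid X})$, so $P_{Y\mid X}\in S_w$. □

## B Proof of Theorem 5.1

**Validation.** Take an instance for $\psi$, with report $Z=\psi(p_U)$. Keep the distribution of $(X,U)$ and replace $p_U$ by $(p_U+k\mu_Z)/(k+1)$. By Eq. (2), this is an instance for $\ell$ with constant report $z^*$.

Its summary is determined by $P_X$ and $(P_Y+k\,\mathbf E\mu_Z)/(k+1)$, and hence by the original summary. The new test loss of $f$ is
$$\frac{\mathbf E[L(Y,f(X))]+k\,\mathbf E[L(\mu_Z,f(X))]}{k+1},$$
where the expectations refer to the original instance. The second expectation depends only on $f$ and the original summary.

Thus two instances for $\psi$ with equal summaries become two instances for $\ell$ with equal summaries, and their difference in test loss is divided by $k+1$. This proves Eq. (3).

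**Learning.** Write $\varepsilon=R_L(\ell)$. Fix a slice $S=S_w$, put $\mu=\mu_w$, and let $n\ge2$ be an integer. Define
$$\widetilde H(p)=H\Big(\frac{np+2k\mu}{n+2k}\Big),\qquad T_r=\frac{(n-2)r+2S}{n}\quad(r\in S).$$
With $t=2(k+1)/(n+2k)$, Eq. (2) gives
$$\frac{nT_r+2k\mu}{n+2k}=(1-t)r+t\,\frac{S+k\mu}{k+1}\subseteq(1-t)r+tC_{z^*}.$$
By Lemma A.1, the Jensen gap of $\widetilde H$ on each $T_r$ is at most $\varepsilon$.

Let $P$ be a finitely supported random element of $S$, with mean $m$. For $0\le i\le n$, set
$$P_i=m+\frac in(P-m),\qquad a_i=\widetilde H(m)-\mathbf E\widetilde H(P_i).$$
Then $a_0=0$. Since $(m+P)/2\in S$, the variable $P_1$ takes values in $T_m$. Its mean is $m$, so $a_1\le\varepsilon$.

Now let $1\le i\le n-1$ and fix a value of $P$. Choose $r\in S$ with
$$(n-2)r=(n-i-1)m+(i-1)P.$$
Both $P_{i-1}=((n-2)r+2m)/n$ and $P_{i+1}=((n-2)r+2P)/n$ lie in $T_r$, and their midpoint is $P_i$. Therefore
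$$2\widetilde H(P_i)-\widetilde H(P_{i-1})-\widetilde H(P_{i+1})\le2\varepsilon.$$
Taking expectations gives $a_{i+1}-2a_i+a_{i-1}\le2\varepsilon$. Hence $a_{i+1}-a_i\le(2i+1)\varepsilon$, and $a_n\le n^2\varepsilon$.

Because $0\le L\le1$,
$$nH(p)\le(n+2k)\widetilde H(p)\le nH(p)+2k.$$
It follows that $n\big(H(m)-\mathbf EH(P)\big)\le(n+2k)a_n+2k$. Lemma 4.2 now yields
$$R_L(\psi)\le n(n+2k)\varepsilon+\frac{2k}n. \tag{5}$$

Let $x=(k^2\varepsilon)^{1/3}$. If $x=0$, let $n\to\infty$. If $x\ge1/4$, Eq. (4) is trivial. Otherwise, take $n=\lceil k/x\rceil=\theta k/x$, where $1\le\theta\le5/4$. The right side of Eq. (5) is then at most
$$\big(\theta^2+\theta/2+2/\theta\big)x\le4x.\qquad\square$$

## C Proof of Theorem 5.2

**The pinball teacher.** If $p\in C_z$, then $p\{y<z_j\}\le\tau_j\le p\{y\le z_j\}$ for each $j$. Let $N_t(z)=\#\{j:z_j\le t\}$. If $N_t>0$, some index $j\ge N_t$ has $z_j\le t$. If $N_t<k$, some index $j\le N_t+1$ has $z_j>t$. Hence
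$$\frac{N_t(z)}{k+1}\le p\{y\le t\}\le\frac{N_t(z)+1}{k+1}. \tag{6}$$
Average Eq. (6) over $U$ given $X$. The summary then places each $P(Y\le t\mid X)$ in an interval of length $1/(k+1)$, and each $P(Y=y\mid X)$ in an interval of length $2/(k+1)$.

Let the loss vectors of $L^{\rm thr}$ be the functions $\mathbf 1\{y\le t\}$ and $\mathbf 1\{y>t\}$, for $t=1,\dots,K$. The first set of intervals gives $W_{L^{\rm thr}}(\ell^{\rm pin})\le1/(k+1)$.

For $a\in\Delta$, let
$$L^{\rm cub}(y,a)=\frac13\Big(1-3a_y^2+2\sum_ia_i^3\Big)\in[0,1].$$
Then $H(p)=(1-\sum_ip_i^3)/3$ and
$$\operatorname{Reg}(p,a)=\frac13\sum_i(p_i-a_i)^2(p_i+2a_i)\le\|p-a\|_\infty^2.$$
Predicting any $a\in\Delta$ consistent with the second set of intervals gives excess risk at most $4/(k+1)^2$.

**Bregman teachers.** Let $\psi$ have dimension $d$. Use $\psi(\Delta)-\psi(\Delta)$ as the unit ball of a norm on its span. The $K$ points $\psi(y)-\psi(1)$ lie in this ball. Since $K>(1+2/\eta)^d$, comparing volumes shows that two of them are within distance $\eta$. Thus there are $y<y'$ and $p',q'\in\Delta$ with
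$$\psi(y)-\psi(y')=\eta\big(\psi(q')-\psi(p')\big).$$
The distributions
$$p=\frac{e_y+\eta p'}{1+\eta},\qquad q=\frac{e_{y'}+\eta q'}{1+\eta}$$
lie in one slice. They are within total variation $\eta$ of $e_y$ and $e_{y'}$, respectively.

For $L^{\rm cub}$, the midpoint Jensen gap of $e_y,e_{y'}$ is $1/4$. That of $p,q$ is therefore at least $1/4-2\eta$, and Lemma 4.2 applies.

For $L^{\rm thr}$, let $U=X$ be uniform on two points. The instances with conditional label distributions $(p,q)$ and $(q,p)$ have the same summary. The predictor with loss vectors $\mathbf 1\{\cdot\le y\}$ and $\mathbf 1\{\cdot>y\}$ at the two points has test loss at least $1-\eta$ in the first instance and at most $\eta$ in the second. □

## D Proof of Theorem 5.3

All constants in this proof may depend on $d$, but not on $M$.

**Step 1: the configuration.** We use Elekes's point–line grid and the sign-counting method of Alon et al. (1985). Let $n=8(3d+1)$ and $\mathcal Y=[n]\times[2n^2]$. Let $\mathcal F$ consist of the $n^3$ lines
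$$F=\{(i,\alpha i+\beta):i\in[n]\},\qquad \alpha\in[n],\ \beta\in[n^2].$$
Distinct lines share at most one label. There are $N=n^4$ incidences $y\in F$.

Consider the $N$ quadratic polynomials $\langle b_F,\psi(y)\rangle+c_F$, one for each incidence. Their variables are $\psi(y),b_F\in\mathbb R^d$ and $c_F\in\mathbb R$, and there are $s=(3d+1)n^3=N/8$ of them.

Warren (1968) proved that $N\ge s$ real polynomials of degree at most $D$ in $s$ variables have at most $(4eDN/s)^s$ strict sign patterns. Here this number is $(64e)^s<256^s=2^N$. Fix a pattern $g_F(y)\in\{-1,1\}$ that is not realized, and put $g_F(y)=0$ for $y\notin F$.

For every code $\psi$ of dimension $d$, some line $F$ then has two sign classes whose images cannot be strictly separated by an affine function. Their convex hulls intersect. Hence there are $p,q$ supported on $F$ with
$$\psi(p)=\psi(q),\qquad g_F(p)=1,\qquad g_F(q)=-1. \tag{7}$$

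**Step 2: the task.** For the line $F$ with parameters $\alpha,\beta$, let $A_F(y)=(y_2-\alpha y_1-\beta)^2$. This is zero on $F$ and at least $1$ at every other label. For $M\ge1$, define
$$\theta_F=g_F-MA_F,\qquad \bar L(y,a)=\sum_F\big(a_F^2-2a_F\theta_F(y)\big),\quad a\in[0,1]^{\mathcal F}.$$
Choose $C_0$ with $|\bar L|\le C_0M$, and put $L_M=\frac12+\bar L/(2C_0M)$.

The Bayes risk of $\bar L$ is $-\sum_F\Gamma(\theta_F(p))$, where
$$\Gamma(\theta)=\max_{0\le a\le1}(2a\theta-a^2).$$
This function is convex, with $\Gamma(1)=1$ and $\Gamma(0)=\Gamma(-1)=0$. For the pair in Eq. (7), the line $F$ contributes $1/2$ to the midpoint Jensen gap, and every other line contributes a nonnegative amount. By Lemma 4.2,
$$R_{L_M}(\psi)\ge\frac1{4C_0M}.$$

**Step 3: one function serving all lines.** Let $\nu(y)=(y_1,y_2,y_1^2,y_1y_2,y_2^2)$. Then $A_F=\widetilde A_F\circ\nu$ for an affine function $\widetilde A_F$ on $\mathbb R^5$. Put $G_F=\operatorname{conv}\nu(F)$.

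If distinct lines $F,F'$ contain $y$, then $G_F\cap G_{F'}=\{\nu(y)\}$. Indeed, if $p$ is supported on $F$ and $\nu(p)\in G_{F'}$, then $A_{F'}(p)=0$, which forces $p=e_y$.

Choose disjoint closed balls $B_y$ centered at the points $\nu(y)$. Choose smooth, compactly supported functions on $\mathbb R^5$ as follows:

- $\gamma_F$ equals $g_F(y)$ on $B_y$ for each $y\in F$.
- For $y\in F$, the function $\chi_{y,F}$ equals $1$ on $G_F\setminus\operatorname{int}B_y$, and $0$ on $G_{F'}$ for every other line $F'\ni y$.

The second choice is possible because the two prescribed compact sets are disjoint. Define
$$\omega(y,u)=\sum_{F\ni y}\chi_{y,F}(u)\big(g_F(y)-\gamma_F(u)\big).$$
For $y\in F$ and $u\in G_F$, only the term of $F$ can be nonzero. Either $\chi_{y,F}(u)=1$, or $u\in B_y$ and $g_F(y)-\gamma_F(u)=0$. In both cases,
$$\omega(y,u)+\gamma_F(u)=g_F(y).$$
The function $p\mapsto\omega(p,\nu(p))+\gamma_F(\nu(p))-g_F(p)$ is thus Lipschitz on $\Delta$ and vanishes on distributions supported on $F$. Consequently, for some $C_1$ and all $p$ and $F$,
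$$\big|\omega(p,\nu(p))+\gamma_F(\nu(p))-g_F(p)\big|\le C_1\sum_{y\notin F}p_y\le C_1A_F(p). \tag{8}$$

**Step 4: the convex teacher.** Fix $B>0$ with $|\omega|\le B$. Choose a bounded smooth function $\sigma:\mathbb R\to\mathbb R$ with $\sigma'=1$ on $[-B,B]$, $|\sigma'|\le1$, and $|\sigma''|\le1/(2B)$. The integral of a sufficiently wide bump function will do. For $(u,v)\in\mathbb R^5\times\mathbb R$, set
$$\ell_M(y,(u,v))=\Lambda\|u-\nu(y)\|^2+v^2-2\sigma(v)\,\omega(y,u).$$
The $vv$ entry of the Hessian is at least $1$, the mixed entries are uniformly bounded, and the $uu$ block is $2\Lambda I+O(1)$. The loss is therefore strongly convex for large $\Lambda$.

The minimizer under $p$ satisfies
$$v=\sigma'(v)\,\omega(p,u),\qquad \Lambda\big(u-\nu(p)\big)=\sigma(v)\nabla_u\omega(p,u).$$
The first equation gives $|v|\le B$, and hence $v=\omega(p,u)$. The second gives $u=\nu(p)+O(1/\Lambda)$, uniformly in $p$.

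Define $\widehat\theta_F(u,v)=v+\gamma_F(u)-M\widetilde A_F(u)$. Taking $\Lambda$ sufficiently large in terms of $M$, Eq. (8) gives
$$|\widehat\theta_F(z)-\theta_F(p)|\le C_1A_F(p)+1/M\qquad\text{whenever }p\in C_z. \tag{9}$$

**Step 5: the learner.** At an input $x$, compute $t_F=\mathbf E[\widehat\theta_F(Z)\mid X=x]$, and let $a_F$ be $t_F$ clipped to $[0,1]$. Write $p=P_{Y\mid X=x}$. Since $A_F$ and $\theta_F$ are linear in the distribution, averaging Eq. (9) gives
$$|t_F-\theta_F(p)|\le C_1A_F(p)+1/M.$$
The contribution of $F$ to the regret under $\bar L$ is
$$\Gamma(\theta_F(p))-\Gamma(t_F)-\Gamma'(t_F)\big(\theta_F(p)-t_F\big).$$
It is at most $(\theta_F(p)-t_F)^2$, because $\Gamma'$ is $2$-Lipschitz. It is zero if both arguments are nonpositive.

Let $M\ge\max(1,2C_1)$. If $A_F(p)\ge4/M$, then $\theta_F(p)<0$ and
$$t_F\le1-MA_F(p)/2+1/M\le0,$$
so the contribution is zero. Otherwise, it is at most $(4C_1+1)^2/M^2$. Summing over lines and rescaling,
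$$R_{L_M}(\ell_M)\le\frac{n^3(4C_1+1)^2}{2C_0M^3}.\qquad\square$$

## E Proofs for Section 6

*Proof of Corollary 6.1.* If the dimension condition holds, choose a code whose coordinates, together with $\mathbf 1$, span all loss differences. Every slice then has a common optimal action, so $R_L(\psi)=0$.

Conversely, suppose that $R_L(\ell)=0$. Theorem 5.1 gives a code of dimension $k$ with $R_L(\psi)=0$. If the dimension condition fails, there are $v\in\mathbb R^{\mathcal Y}$ and actions $a,b$ with
$$\sum_yv_y=0,\qquad\psi(v)=0,\qquad L(v,a)\ne L(v,b).$$
Take two fully supported distributions at which $a$ and $b$ are respectively optimal, and join them by a segment. For each value of $L(v,\cdot)$, consider the points of the segment at which an action with that value is optimal. These finitely many closed sets cover the segment, and at least two are nonempty. By connectedness, two of them intersect.

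Thus some fully supported $p$ has optimal actions $a',b'$ with $L(v,a')<L(v,b')$. For small $s>0$, the points $p\pm sv$ lie in one slice, and
$$H(p+sv)+H(p-sv)\le2H(p)+s\big(L(v,a')-L(v,b')\big)<2H(p).$$
This contradicts Lemma 4.2. □

*Proof of Proposition 6.2.* Here $H(p)=1-\max_yp_y$.

**Upper bound.** By Eq. (6), the summary of the pinball teacher estimates every $P(Y=y\mid X)$ within $1/(k+1)$. Predicting the label with the largest estimate has regret at most $2/(k+1)$.

**Lower bound for convex teachers.** Let $u$ be uniform on $k+2$ labels, and choose $z$ with $u\in C_z$. By the subdifferential sum rule, these labels have subgradients $g_y\in\partial\ell(y,z)$ that sum to zero. Counting dimensions gives $v\ne0$, supported on these labels, with $\sum_yv_y=0$ and $\sum_yv_yg_y=0$.

Scale $v$ so that $\|v\|_\infty=1/(k+2)$. Then $u\pm v\in C_z$, and their midpoint Jensen gap is
$$\tfrac12\big(\max_yv_y+\max_y(-v_y)\big)\ge\frac1{2k+4}.$$
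Apply Lemma A.1.

**Lower bound for Bregman teachers.** Restrict attention to $2k+2$ labels. Let $\Pi$ be the orthogonal projection onto $\{v:\sum_yv_y=0,\ \psi(v)=0\}$. Its rank is at least $k+1$, so $\Pi_{yy}\ge1/2$ for some $y$. For $v=\Pi e_y$, we have $v_y=\|v\|_2^2=\Pi_{yy}$.

Normalize the positive and negative parts of $v$ to distributions $p$ and $q$. They lie in one slice, and
$$p_y-q_y=\frac{2v_y}{\|v\|_1}\ge2\sqrt{\frac{\Pi_{yy}}{2k+2}}\ge\frac1{\sqrt{k+1}}.$$
Choose $y'$ with $v_{y'}<0$, and put $m=(p+q)/2$. Let $r\in\Delta$ be supported on $\{y,y'\}$, with $r_y=\frac12+\frac14(m_{y'}-m_y)$. Then $(m+2r)/3$ has equal masses of at least $1/3$ at $y$ and $y'$, so both are modes.

The distributions $(p+2r)/3$ and $(q+2r)/3$ lie in one slice. Bounding their largest masses from below by those at $y$ and $y'$, respectively, shows that their midpoint Jensen gap is at least
$$\frac{(p_y-q_y)+(q_{y'}-p_{y'})}{12}\ge\frac1{12\sqrt{k+1}}.$$
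Lemma 4.2 completes the proof. □
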